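\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\om}{\omega}
\newcommand{\vp}{\varepsilon}
\newcommand{\bF}{\overline F_d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\ko}{d_{\operatorname{Ko}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{An exact chi-squared tail bound for the multivariate Student statistic under symmetry, in dimensions five and higher}
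\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Q$ be the self-normalized form of the multivariate Student (Hotelling) statistic of an orthant symmetric sample in $\R^d$. It is shown that $\P(Q\ge x)\le\P(\chi^2_d\ge x)$ for all $d\ge5$, all sample sizes and all $x\ge d+C_0$, where $C_0$ is an absolute constant, which is not computed here. No moment or smoothness conditions are needed. For each $d\le4$ the inequality fails at arbitrarily large $x$. For $d\ge5$ and orthant symmetric samples of full rank, the Kolmogorov distance between $Q$ and $\chi^2_d$ is also determined up to absolute constant factors.
\end{abstract}

\tableofcontents

\section{Summary and discussion}\label{intro}

For random vectors $X_1,\dots,X_n$ in $\R^d$, put
\begin{equation}\label{eq:Q}
Q:=\Big(\sum_j X_j\Big)^{\!\top}V^+\Big(\sum_j X_j\Big),\qquad V:=\sum_j X_jX_j^\top,
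\end{equation}
where $V^+$ is the Moore--Penrose inverse. When the sample covariance matrix is invertible, Hotelling's statistic is $T^2=(n-1)Q/(n-Q)$. For $d=1$ this is the square of Student's statistic. Let $\bF(x):=\P(\chi^2_d\ge x)$, and let $\Phi$ be the standard normal distribution function.

For centered normal samples with $d=1$, the error of the large-sample approximation has two good properties. First, its order is $1/n$ rather than $1/\sqrt n$. Pinelis \cite{P15} proved that the Kolmogorov distance between the standard normal law and Student's law with $p\ge4$ degrees of freedom is less than $0.158\ldots/p$. Second, in the tails the error has a known sign: the inequality
\begin{equation}\label{eq:main}
\P(Q\ge x)\le\bF(x)
\end{equation}
holds for $x\ge3$. By a theorem of Bakirov and Sz\'ekely \cite{BS}, this is true even for independent centered Gaussian scale mixtures.

One would like to have these properties without any Gaussian structure. The classical setting, due to Efron \cite{Ef} and Eaton and Efron \cite{EE}, is that of \emph{orthant symmetry}: the law of $(\pm X_1,\dots,\pm X_n)$ is the same for all $2^n$ choices of signs. This covers all independent symmetric $X_j$'s, identically distributed or not. For $d=1$, tosses of a fair coin show that both properties are then lost. It turns out that both return when the dimension reaches five.

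\begin{theorem}\label{th:main}\
\begin{enumerate}[(i)]
\item There is an absolute constant $C_0>0$ such that \eqref{eq:main} holds for all $d\ge5$, all $n$, all orthant symmetric samples in $\R^d$, and all $x\ge d+C_0$.
\item If $d\le4$, then every nonempty open interval in $(0,\infty)$ contains a point $x$ at which \eqref{eq:main} fails for some independent bounded symmetric $X_1,\dots,X_n$.
\end{enumerate}
\end{theorem}

The bound in (i) is the best possible one at each $x$, since normal samples attain it in the limit as $n\to\infty$. The range of $x$ is optimal up to the value of $C_0$, since $Q=d$ whenever $n=d$ and $V$ is invertible.

Note that $\bF(d+C_0)\to1/2$ as $d\to\infty$. In particular, $\alpha_0:=\inf_{d\ge5}\bF(d+C_0)$ is positive. This gives

\begin{corollary}\label{cor:test}
Let $\bF(x)=\alpha\in(0,\frac12)$. Suppose that either $d\ge5$ and $\alpha\le\alpha_0$, or $d$ exceeds a threshold depending only on $\alpha$. Then the supremum of $\P(Q\ge x)$ over all $n$ and all orthant symmetric samples in $\R^d$ equals $\alpha$.
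\end{corollary}

In these cases, the test that rejects when $T^2\ge(n-1)x/(n-x)$, with $n>x$, therefore keeps its level under symmetry alone. Taking $X_j=e_jz_j$, with vectors of instruments $z_j$ and conditionally independent symmetric errors $e_j$, one gets the same guarantee for the heteroscedasticity-robust Anderson--Rubin test based on \eqref{eq:Q}.

To describe the size of the error, assume that $V$ is invertible almost surely and put
\[
H:=\frac1d\sum_j\big(X_j^\top V^{-1}X_j\big)^2,\qquad
\ko:=\sup_{x\in\R}|\P(Q\ge x)-\bF(x)|.
\]
One always has $d/n\le H\le1$. For i.i.d.\ centered normal samples, $\E H=(d+2)/(n+2)$.

\begin{theorem}\label{th:ko}
There are absolute constants $c,C>0$ such that, for all $d\ge5$ and all orthant symmetric samples with $V$ invertible almost surely,
\[
c\E H\le\ko\le C\E H\qquad\text{and}\qquad
\Big|\ko-\frac{\E H}{2\sqrt{2\pi e}}\Big|\le C\Big(\E H^2+\frac{\E H}{\sqrt d}\Big).
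\]
\end{theorem}

By conditioning, Theorems~\ref{th:main}(i) and \ref{th:ko} reduce to the case $X_j=\vp_jv_j$. Here the $\vp_j$'s are independent Rademacher signs, and the $v_j$'s are nonzero nonrandom vectors with
\begin{equation}\label{eq:frame}
\sum_jv_jv_j^\top=I_d .
\end{equation}
In that case $Q=|W|^2$ for $W:=\sum_j\vp_jv_j$, and we write
\[
h_j:=|v_j|^2,\qquad \ka:=\sum_jh_j^2,\qquad h:=\frac\ka d,\qquad y:=\frac{x-d}{\sqrt d}.
\]
Then $0<h_j\le1$, $\sum_jh_j=d$, $\E Q=d$ and $\operatorname{Var}Q=2(d-\ka)$.

\begin{theorem}\label{th:frame}
There are absolute constants $c,C,C_0>0$ such that the following statements hold for $Q=|W|^2$ whenever $d\ge5$ and \eqref{eq:frame} is satisfied.
\begin{enumerate}[(i)]
\item For all $x\ge d+C_0$,
\begin{equation}\label{eq:margin}
\P(Q\ge x)\le\bF(x)\big(1-c\min\{1,hy(1+y)\}\big).
\end{equation}
\item For all real $x$ one has $|\P(Q\ge x)-\bF(x)|\le Ch$ and, if $h<1$,
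\begin{equation}\label{eq:central}
\Big|\P(Q\ge x)-\bF(x)+\Phi\Big(\frac y{\sqrt{2-2h}}\Big)-\Phi\Big(\frac y{\sqrt2}\Big)\Big|\le\frac{Ch}{\sqrt{d-\ka}}.
\end{equation}
\end{enumerate}
\end{theorem}

The theorems are proved in Section~\ref{proofs}. The proofs give no numerical value of $C_0$. Thus Corollary~\ref{cor:test} does not by itself certify a particular pair such as $d=5$, $\alpha=0.05$.

The threshold $d=5$ has an arithmetic origin. Signs have a smaller fourth moment than normal variables, which lowers the tail of $Q$ by an amount of order $h$. Against this, $W$ may live on a lattice, and then the tail fluctuates like the error in the count of lattice points in a ball. These fluctuations are of order $h$ when $d\ge5$, and can be of larger order when $d\le4$.

The closest earlier result is due to Pinelis \cite{P94}. Extending the moment comparison of \cite{EE}, he proved that $\P(Q\ge x)\le\frac{2e^3}9\,\bF(x)$ for all $d$ and $x$ under orthant symmetry; here $2e^3/9=4.46\dots$. For $d=1$ the best factor is $3.17\dots$, as shown by Bentkus and Dzindzalieva \cite{BD}, and the factor may be taken to tend to $1$ as $x\to\infty$ \cite{P12}. Any factor greater than $1$ requires a critical value above the asymptotic one. I know of no earlier bound with factor $1$ under symmetry alone, in any dimension.

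For quadratic forms in sums of i.i.d.\ vectors, the rate $1/n$ was obtained by Bentkus and G\"otze \cite{BG} for $d\ge9$ and by G\"otze and Zaitsev \cite{GZ} for $d\ge5$. Fang, Liu and Shao \cite{FLS} combined the latter result with a change of measure to bound the relative error in a zone of moderate deviations. The constants in these results depend on the dimension or on the law of the summands. For \eqref{eq:main}, the remainder has to be smaller than the leading correction simultaneously for all $d$, all weights $v_j$ and all $x\ge d+C_0$. That the chi-squared test is \emph{asymptotically} conservative under symmetry when $d$ is proportional to $n$ was observed by Boot and Ligtenberg \cite{BoL}.

\section{Proofs}\label{proofs}

The proof compares the functions
\[
M(z):=\E e^{zQ/2}\quad\text{and}\quad M_0(z):=(1-z)^{-d/2}
\]
on the line $\operatorname{Re}z=1-d/x$. The standard Gaussian linearization of a square turns $M(z)$ into a Gaussian integral, whose direction of integration can be rotated in the complex plane. Three ranges of the frequency $\operatorname{Im}z$ are treated separately.

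At low frequencies we choose a direction along which the non-Gaussian factor has modulus at most $1$. This compares $Q$ with a measure that lies below the $\chi^2_d$ law, and it is the source of the sign in \eqref{eq:main}. At intermediate frequencies we choose another direction and apply the Brascamp--Lieb inequality, as Ball \cite{Ball} did for sections of the cube. This avoids any loss in $d$. The error at frequency $t$ is of order $t^{2-d/2}$, which is integrable against $\dd t/t$ exactly when $d\ge5$.

At high frequencies we follow the scheme of \cite{BG,GZ}: symmetrization, reduction to a theta series, and an averaging theorem of G\"otze and Margulis. The additional step needed here is a selection of five vectors at a time, with constants free of $d$ and of the weights.

Below, $c$ and $C$ denote positive absolute constants, which may change from place to place. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Besides textbook facts, the following results are used.

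\begin{enumerate}[(A)]
\item \emph{The geometric Brascamp--Lieb inequality} \cite{Ball}. Let $G$ and $Z$ be standard normal in $\R^d$ and in $\R$, respectively. Under \eqref{eq:frame}, for Borel functions $f_j\ge0$,
\[
\E\prod_jf_j(\ip{v_j}G)\le\prod_j\big(\E f_j(\sqrt{h_j}\,Z)^{1/h_j}\big)^{h_j}.
\]

\item \emph{Selberg's majorant} \cite{Va}. For each $T>0$, the indicator of a bounded interval has a continuous integrable majorant whose Fourier transform vanishes off $[-T,T]$ and whose integral exceeds the length of the interval by at most $C/T$.

\item \emph{Quadratic forms} (\cite{GT}; see also \cite[Theorem~3.1]{SZ}). Let $(a_{jl})$ be a symmetric matrix with zero diagonal and operator norm at most $1$, and let $\sigma^2:=2\sum a_{jl}^2>0$. Then the Kolmogorov distance between $\sum a_{jl}\vp_j\vp_l/\sigma$ and $Z$ is at most $C/\sigma$.

\item \emph{The G\"otze--Margulis averaging theorem} \cite{GM}. For a lattice $\Lambda$ in $\R^5\times\R^5$, let $\hgt(\Lambda)$ be the largest reciprocal of the covolume of a subgroup of $\Lambda$ in its own linear span; the zero subgroup has covolume $1$. Let $\mathrm{SL}_2(\R)$ act on $\R^5\times\R^5$ as five copies of the standard representation. For $\beta>2/5$, all $g\in\mathrm{SL}_2(\R)$ and all $\Lambda$ of covolume $1$,
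\[
\int_{\mathrm{SO}(2)}\hgt(go\Lambda)^\beta\dd o\le C_\beta\|g\|^{5\beta-2}\hgt(\Lambda)^\beta ,
\]
where $C_\beta$ depends only on $\beta$.

\item \emph{Lattice points in balls.} Let $E_d(R)$ be the number of points of $\Z^d$ in the ball $\{|m|^2\le R\}$ minus the volume of that ball. If $d\le4$, then $\liminf_{R\to\infty}E_d(R)/R^{d/2-1}=-\infty$. This is obvious for $d=1$. For $d=2,3$ it follows from theorems of Hardy and Szeg\H o (see \cite{IKKN}), and for $d=4$ from the theorem of Adhikari and P\'etermann \cite{AP}.
\end{enumerate}

\subsection{Statements of lemmas, and proofs of the main results}\label{lemmas}

In all the lemmas, $d\ge5$ and \eqref{eq:frame} holds. Write
\[
z=\theta+\ii t,\qquad 0\le\theta<1,\qquad\de:=1-\theta .
\]
With $\ip\cdot\cdot$ extended bilinearly to $\mathbb C^d$, and with $U$ uniform on the unit sphere of $\R^d$, introduce
\begin{gather*}
k(s):=e^{-s^2/2}\cosh s,\qquad K(g):=\prod_jk(\ip{v_j}g),\\
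\rho(s):=\E K(\sqrt s\,U),\qquad N(z):=\E K(\sqrt\theta\,G)\,e^{z|G|^2/2}.
\end{gather*}
Since $k$ is even, the choice of square roots in its argument does not matter.

\begin{lemma}\label{lem:k}\
\begin{enumerate}[(i)]
\item If $|s|\le1$, then $|\ln k(s)|\le|s|^4$ and $|\ln k(s)+s^4/12|\lesssim|s|^6$.
\item If $|\arg s^2|\le\pi/4$, then $\operatorname{Re}\ln k(s)\le0$ and $|\ln k(s)|\le|s|^4$.
\item On $[0,\infty)$ the function $k$ decreases, and $\ln k(s)\le-c\min(s^4,s^2)$.
\item For real $a,b$, one has $|\cosh(a+\ii b)|\le e^{a^2/2-c\sin^2b}$; that is, $|k(a+\ii b)|\le e^{b^2/2-c\sin^2b}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:rho}
The function $\rho$ is positive and decreasing on $(0,\infty)$. With $m:=\ka s^2/d^2$,
\[
\rho(s)\le1-c\min(1,m)\quad\text{and}\quad\rho(s)\lesssim m^{-1/4}.
\]
\end{lemma}

\begin{lemma}\label{lem:low}
If $\theta>0$ and $\mu:=\ka\theta^2/\de^2$, then
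\[
\int_{|t|\le\theta/10}\de^{d/2}|M(z)-N(z)|\frac{\dd t}\theta\lesssim\frac{\de^2\min(1,\mu)}{d\,\theta^2}\le h,\qquad
\int_{|t|\ge\theta/10}\de^{d/2}|N(z)-M_0(z)|\frac{\dd t}{|t|}\lesssim h.
\]
\end{lemma}

\begin{lemma}\label{lem:mid}
Let $t\ne0$ and $|t|\ge\theta/10$. Put $u:=t^2/\de$ and $\ell:=\de|2-z|/(\de+\de^2+t^2)$. Then
\[
\de^{d/2}|M(z)|\le\big(\ell(1+Chu)\big)^{d/2},\qquad
\de^{d/2}|M(z)-M_0(z)|\lesssim\ell^{d/2}\big((1+Chu)^{d/2}-1\big).
\]
\end{lemma}

\begin{lemma}\label{lem:high}
If $h$ is less than a suitable absolute constant, then
\[
\int_{h^{-1/2}}^{1/h}\big(\de^{d/2}|M(z)|\big)^{9/10}\,\frac{\dd t}t\lesssim h .
\]
\end{lemma}

The last two lemmas combine into

\begin{lemma}\label{lem:int}
There are absolute constants $h_0,c_1\in(0,1)$ with $h_0\le c_1$ such that, if $h\le h_0\de$ and $t_*\ge\theta/10$, then
\[
\int_{t_*\le|t|\le c_1/h}\de^{d/2}|M(z)-M_0(z)|\frac{\dd t}{|t|}\lesssim h\big((1+t_*^2/2)^{-d/45}+2^{-d/10}\big).
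\]
\end{lemma}

\begin{lemma}\label{lem:zero}
If $|t|\le1/8$, then
$\big|M(\ii t)/M_0(\ii t)-e^{\ka t^2/4}\big|\lesssim\ka|t|^3e^{C\ka t^2}$.
\end{lemma}

We also need two bounds on the density $f_d$ of $\chi^2_d$. One has $f_d(d)\asymp d^{-1/2}$ and $f_d(ds)=f_d(d)s^{-1}(se^{1-s})^{d/2}$. Hence, for $d\ge5$ and $s>0$,
\begin{equation}\label{eq:f}
f_d(ds)\lesssim d^{-1/2}\min(1,s),\qquad f_d(d+s\sqrt d)\gtrsim d^{-1/2}e^{-s-s^2/4}.
\end{equation}
In particular, $\inf_{d\ge5}\bF(d+y\sqrt d)>0$ for each fixed $y$.

\begin{proof}[Proof of Theorem~\ref{th:frame}(ii)]
Let $h_1\le\min(h_0,\frac12)$ be a small absolute constant. Suppose first that $h>h_1$. Then the first claim is trivial. Further, $Q-d=\sum_{j\ne l}\ip{v_j}{v_l}\vp_j\vp_l$. The matrix of this form is an orthogonal projection minus its diagonal, so its norm is at most $1$. Thus \eqref{eq:central} follows from (C) and the Berry--Esseen bound for $\chi^2_d$.

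Now let $h\le h_1$. We use Esseen's smoothing inequality with cutoff $c_1/h$. The first claim follows from Lemma~\ref{lem:int} with $\theta=t_*=0$.

For \eqref{eq:central}, the approximating function has derivative $O(d^{-1/2})$ in $x$, so the smoothing term is $O(h/\sqrt d)$. It remains to integrate $|D(t)|/|t|$, where
\[
D(t):=e^{-\ii td/2}\big(M(\ii t)-M_0(\ii t)\big)-e^{-dt^2/4}\big(e^{\ka t^2/4}-1\big).
\]
For $|t|\le1/8$, the function $e^{-\ii td/2}M_0(\ii t)$ has modulus at most $e^{-dt^2/5}$ and differs from $e^{-dt^2/4}$ by $O(d|t|^3e^{-dt^2/5})$. If $h_1$ is small, Lemma~\ref{lem:zero} therefore gives
\[
|D(t)|\lesssim\ka\big(|t|^3+d|t|^5\big)e^{-dt^2/10}.
\]
So this range contributes $O(\ka d^{-3/2})=O(h/\sqrt d)$. For $1/8\le|t|\le c_1/h$, the first term of $D$ contributes $O(he^{-cd})$ by Lemma~\ref{lem:int}. The second term is $O(\ka|t|^3e^{-dt^2/8})$ and contributes $O(h/\sqrt d)$.
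\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:frame}(i)]
\emph{Step 1: a smoothing inequality.} Let $y\ge1$ and take $\theta:=1-d/x$. Then
\[
\theta/\de=y/\sqrt d,\qquad\mu=hy^2,\qquad1/\de\le2y.
\]
Consider the measures
\[
P_\theta(\mathrm dq):=\de^{d/2}e^{\theta q/2}\P(Q\in\mathrm dq),\qquad
\nu(\mathrm dq):=\rho(\theta q)\,\de f_d(\de q)\dd q .
\]
The integrals of $e^{\ii tq/2}$ with respect to them are $\de^{d/2}M(z)$ and $\de^{d/2}N(z)$. Writing $q=xs$ and using \eqref{eq:f} and Lemma~\ref{lem:rho}, one sees that the density of $\nu$ is at most $C\de d^{-1/2}\min(1,\mu^{-1/4})$.

Put $g(q):=e^{-\theta(q-x)/2}\mathbf 1\{q\ge x\}$ and $\Xi:=\de^{-d/2}e^{-\theta x/2}$. Then
\[
\P(Q\ge x)=\Xi\int g\dd P_\theta,\qquad\Xi\int g\dd\nu\le\rho(\theta x)\bF(x),
\]
because $\rho$ decreases. Also, by \eqref{eq:f},
\[
\bF(x)=\Xi\int_0^\infty e^{-ys/2}f_d(d+s\sqrt d)\sqrt d\dd s\gtrsim\Xi/y .
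\]

Let $T\ge\theta/10$. The function $g$ is an average of indicators of intervals. By (B), it has a majorant $g^+$ with $\int(g^+-g)\lesssim1/T$ such that $\int g^+(q)e^{-\ii tq/2}\dd q$ vanishes for $|t|>T$. For $|t|\le T$ this transform is $O(1/(\theta+|t|))$. Apply Fourier inversion to $\int g^+\dd(P_\theta-\nu)$ to get
\begin{equation}\label{eq:smooth}
\frac{\P(Q\ge x)}{\bF(x)}\le\rho(\theta x)+Cy\bigg(\frac{\de\min(1,\mu^{-1/4})}{T\sqrt d}+\int_{-T}^T\frac{\de^{d/2}|M(z)-N(z)|}{\theta+|t|}\dd t\bigg).
\end{equation}
Lemma~\ref{lem:rho} applies to $\rho(\theta x)$ with $m=\mu$.

\emph{Step 2: large $y$.} Let $\eta\le h_0/2$ be a small absolute constant. If $hy\le\eta$, then $h\le h_0\de$. Take $T=c_1/h$. Lemmas~\ref{lem:rho}, \ref{lem:low} and \ref{lem:int} bound the right-hand side of \eqref{eq:smooth} by
\[
1-c\min(1,\mu)+Chy,
\]
with $c$ and $C$ independent of $\eta$. Here $hy\le\min(\eta,\mu/y)$. Fix $\eta$ so that $C\eta\le c/2$. Then \eqref{eq:margin} follows once $y\ge2C/c$.

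If $hy>\eta$, then $\mu>\eta y$. Take $T=\theta/10$. Lemmas~\ref{lem:rho} and \ref{lem:low} bound the right-hand side of \eqref{eq:smooth} by $C(\mu^{-1/4}+1/y)$, which is at most $1/2$ for large $y$. So \eqref{eq:margin} holds for all $y\ge y_0$, where $y_0$ is an absolute constant.

\emph{Step 3: $0<y\le y_0$.} In this range $\bF(x)\ge\alpha_1$ for an absolute $\alpha_1>0$. Put $\sigma^2:=2(d-\ka)$. If $\sigma^2\le\alpha_1(x-d)^2/2$, then Chebyshev's inequality gives $\P(Q\ge x)\le\bF(x)/2$. Otherwise $\tilde y:=(x-d)/\sigma=y/\sqrt{2-2h}$ is bounded by an absolute constant, and so
\[
\Phi(\tilde y)-\Phi(y/\sqrt2)\gtrsim\tilde y\big(1-\sqrt{1-h}\big)\ge\frac{h(x-d)}{2\sigma}.
\]
The error in \eqref{eq:central} is $O(h/\sigma)$. Hence, if $x-d\ge C_0$ with $C_0$ large enough, then $\P(Q\ge x)\le\bF(x)-ch\tilde y$. This implies \eqref{eq:margin}, since $y(1+y)\lesssim\tilde y$.
\end{proof}

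\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Take the signs $\vp_j$ independent of the sample. Since $V$ does not depend on the signs of the $X_j$'s, the statistic $Q$ has the same law as $|\sum_j\vp_jv_j|^2$ with $v_j:=(V^+)^{1/2}X_j$. Condition on the sample, discard the zero vectors $v_j$, and append an orthonormal basis of the kernel of $V$. This can only increase $Q$, and it ensures \eqref{eq:frame}. Now apply \eqref{eq:margin}.

(ii) For an even $r$, let the $v_j$'s consist of $r$ copies of each standard basis vector of $\R^d$, divided by $\sqrt r$. Then $Q=4|\xi|^2/r$, where $\xi\in\Z^d$ has independent centered binomial $(r,\frac12)$ coordinates. Let $x$ stay in a fixed compact subset of $(0,\infty)$, on which the $O$-constants may depend, and put $R:=rx/4$. By Stirling's formula, for $|m|^2\le R$,
\[
\P(\xi=m)=w(|m|^2)\big(1+O(1/r)\big),\qquad w(s):=\Big(\frac2{\pi r}\Big)^{d/2}e^{-2s/r}.
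\]
The integral of $w(|m|^2)$ over the ball $\{|m|^2\le R\}$ equals $1-\bF(x)$.

The sum over $\Z^d$ of $(w(|m|^2)-w(R))_+$ differs from its integral by $O(1/r)$. To see this, use the unit cubes centered at the lattice points. Each of the $O(r^{d/2})$ cubes inside the ball gives an error $O(r^{-d/2-1})$, by the bound on the second derivatives. Each of the $O(r^{(d-1)/2})$ cubes meeting its boundary gives an error $O(r^{-(d+1)/2})$, by the Lipschitz bound. Therefore
\begin{equation}\label{eq:lattice}
\P(Q>x)-\bF(x)=-w(R)E_d(R)+O(1/r).
\end{equation}
Let $R\to\infty$ along a sequence given by (E). Choose even $r$ so that $x=4R/r$ tends to a given point of $(0,\infty)$. Then $r$ times the right-hand side of \eqref{eq:lattice} tends to $+\infty$.
\end{proof}

In this example $H=1/r$, so the upper bound $\ko\le C\E H$ also fails for every $d\le4$.

\begin{proof}[Proof of Theorem~\ref{th:ko}]
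Condition on the sample as above, so that $h=H$. The upper bound follows from Theorem~\ref{th:frame}(ii). The lower bound follows from \eqref{eq:margin} at the nonrandom point $x=d+C_0\sqrt d$, where $\bF(x)\gtrsim1$. Finally, \eqref{eq:central} and Taylor's formula give, with $s:=y/\sqrt2$,
\[
\P(Q\ge x)-\bF(x)=-\tfrac12hs\,\Phi'(s)+O\big(h^2+h/\sqrt d\big)
\]
for $h\le1/2$, and this is trivial for $h>1/2$. Take expectations and use $\max_s|s|\Phi'(s)=1/\sqrt{2\pi e}$.
\end{proof}

\subsection{Proofs of the lemmas}\label{proofs-lemmas}

If $\operatorname{Re}\om>0$, then
\[
e^{zQ/2}=\Big(\frac\om{2\pi}\Big)^{d/2}\int_{\R^d}\exp\big(-\om|g|^2/2+\sqrt{z\om}\,\ip gW\big)\dd g .
\]
Suppose also that $\om(1-z)=1+\ii\varsigma$ with $\varsigma$ real. Averaging over the signs and using \eqref{eq:frame}, we get the first of the identities
\begin{equation}\label{eq:rep}
M(z)=\om^{d/2}\E e^{-\ii\varsigma|G|^2/2}K(\sqrt{z\om}\,G),\qquad
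M_0(z)=\om^{d/2}\E e^{-\ii\varsigma|G|^2/2}.
\end{equation}
The second one is a direct computation. We shall also write $S_4(g):=\sum_j\ip{v_j}g^4$, so that $\E S_4(G)=3\ka$.

\begin{proof}[Proof of Lemma~\ref{lem:k}]
Put $\zeta_l:=s^2/((l-\frac12)\pi)^2$ for $l\ge1$. Then $\cosh s=\prod(1+\zeta_l)$, $\sum\zeta_l=s^2/2$ and $\sum\zeta_l^2=s^4/6$. Hence, in the regions of (i)--(iii),
\[
\ln k(s)=-\sum_l\int_0^1\frac{\zeta_l^2\,\tau\dd\tau}{1+\tau\zeta_l}.
\]
Part (i) follows because $|\zeta_l|<1/2$ there. In (ii), one has $|1+\tau\zeta_l|\ge1$, and the argument of the integrand lies between $\arg s^2$ and $2\arg s^2$. In (iii), each integral increases in $s$, and the first one is at least $c\min(s^4,s^2)$.

For (iv), use $|\cosh(a+\ii b)|^2=\cosh^2a-\sin^2b$. This is at most $\exp(a^2-\sin^2b/\cosh^21)$ if $|a|\le1$, and at most $k(1)^2e^{a^2}$ if $|a|>1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
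Monotonicity follows from Lemma~\ref{lem:k}(iii). The variable $\sqrt s\,\ip{v_j}U$ has the law of $\sigma_j\zeta$, where $\sigma_j^2:=sh_j/d$ and $\zeta:=\sqrt d\,U_1$. We have $\sum\sigma_j^4=m$, and so $\sigma_j^2\le\sqrt m$. H\"older's inequality with the exponents $m/\sigma_j^4$ gives
\[
\rho(s)\le\max_j\E k(\sigma_j\zeta)^{m/\sigma_j^4}\le\E\exp\big(-c\min(m\zeta^4,\sqrt m\,\zeta^2)\big).
\]
Both bounds follow, since the density of $\zeta$ is bounded by an absolute constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
By Lemma~\ref{lem:k}(ii), for $g\in\R^d$ and $|\arg\ga|\le\pi/4$,
\begin{equation}\label{eq:sector}
|K(\sqrt\ga\,g)|\le1,\qquad|K(\sqrt\ga\,g)-1|\le\min\big(2,|\ga|^2S_4(g)\big).
\end{equation}
Put $A:=\arctan(t/\de)$ and
\[
\om:=\frac{e^{\ii A/4}\cos A}{\de\cos(3A/4)}.
\]
Then $\operatorname{Re}(\om(1-z))=1$ and $|\om|\le3/\de$. So \eqref{eq:rep} holds. Moreover,
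\begin{equation}\label{eq:N}
N(z)=\om^{d/2}\E e^{-\ii\varsigma|G|^2/2}K(\sqrt{\theta\om}\,G).
\end{equation}
Indeed, the integral $(\om/2\pi)^{d/2}\int e^{-\om(1-z)|g|^2/2}K(\sqrt{\theta\om}\,g)\dd g$ equals $N(z)$ for real $\om>0$. By \eqref{eq:sector}, it is analytic in $\om$ on the sector where $|\arg\om|<\pi/4$ and $\operatorname{Re}(\om(1-z))>0$.

Since $\ln\cos$ is concave, $\cos(3A/4)\ge(\cos A)^{3/4}$. Also, $\cos(3A/4)\ge1/3$. Thus $p(t):=(\de|\om|)^{d/2}$ satisfies
\[
p(t)\lesssim(\cos A)^{5/2+(d-5)/4}=(1+t^2/\de^2)^{-(d+5)/8},\qquad\int_\R|t|\,p(t)\dd t\lesssim\de^2/d .
\]

If $|t|\le\theta/10$, then the segment from $\theta\om$ to $z\om$ lies in the sector $|\arg\ga|\le\pi/6$. Cauchy's estimate on discs of radius $|\ga|/4$, together with \eqref{eq:sector}, gives
\[
|K(\sqrt{z\om}\,g)-K(\sqrt{\theta\om}\,g)|\lesssim\frac{|t|}\theta\min\Big(1,\frac{\theta^2}{\de^2}S_4(g)\Big).
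\]
Hence $\de^{d/2}|M-N|\lesssim p(t)\min(1,\mu)|t|/\theta$, which proves the first bound.

For all $t$, relations \eqref{eq:rep}--\eqref{eq:N} give $\de^{d/2}|N-M_0|\lesssim\mu\,p(t)$. Since $1/|t|\lesssim|t|/\theta^2$ for $|t|\ge\theta/10$, the second integral is $O(\mu\de^2/(d\theta^2))=O(h)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mid}]
Put $D:=\de+\de^2+t^2$, $\om:=(2-\bar z)/D$ and $\ga:=z\om$. Then $\operatorname{Re}(\om(1-z))=1$ and $\de|\om|=\ell$. Since $|t|\ge\theta/10$, we have $|z|\lesssim|t|$ and $D\asymp1+t^2$. So $|\ga|\le C_1\min(1,|t|)$ for an absolute $C_1\ge1$.

Let $\beta:=|\operatorname{Im}\sqrt\ga|$ and $\la:=1-\beta^2$. From
\[
D\operatorname{Re}\ga=1-|1-z|^2,\qquad D|\ga|=|1-(1-z)^2|\le1+|1-z|^2
\]
we get $\beta^2=(|\ga|-\operatorname{Re}\ga)/2\le|1-z|^2/D$. Thus
\begin{equation}\label{eq:la}
\la\ge\de/D\quad\text{and}\quad|\ga|^2/\la\lesssim u .
\end{equation}

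Put $a:=1/(2\sqrt{C_1})$ and $\Psi(s):=\max\{|k(s)|,\exp(\min(|s|,a)^4)\}$. For any complex numbers $s_j$,
\[
\Big|\prod k(s_j)-1\Big|\lesssim\prod\Psi(s_j)-1 .
\]
If all $|s_j|\le a$, this follows from Lemma~\ref{lem:k}(i). Otherwise it holds because $\prod\Psi(s_j)\ge e^{a^4}$.

By \eqref{eq:rep}, it is now enough to show that $\E\prod_j\Psi(\sqrt\ga\,\ip{v_j}G)\le(1+Chu)^{d/2}$. We shall prove that, for $0<\eta\le1$,
\begin{equation}\label{eq:1d}
J:=\E\Psi(\sqrt{\ga\eta}\,Z)^{1/\eta}\le1+C\min(q,\sqrt q),\qquad q:=\eta|\ga|^2/\la .
\end{equation}
Then $J^2\le1+C\eta u$ by \eqref{eq:la}. So (A) and the concavity of the logarithm give the required bound, since $\prod_j(1+Ch_ju)^{h_j/2}\le(1+Chu)^{d/2}$.

With $s:=\sqrt{\ga\eta}\,Z$, the quantity $\min(|s|,a)^4/\eta$ is at most $Z^2/4$ and at most $\eta|\ga|^2Z^4$. So its exponential has mean at most $1+C\eta|\ga|^2$. Here $\eta|\ga|^2\lesssim\min(q,\sqrt q)$. By Lemma~\ref{lem:k}(i) and (iv), $J$ exceeds this mean by at most
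\[
J_1:=\int_{|g|>a/\sqrt{|\ga|\eta}}\exp\Big(-\frac{\la g^2}2-\frac c\eta\sin^2(\beta\sqrt\eta\,g)\Big)\dd g .
\]
If $\la\ge1/2$, then $J_1\lesssim(|\ga|\eta)^2$ by Markov's inequality. If $\la<1/2$, then $\beta\asymp|\ga|\asymp1$. Substitute $b=\beta\sqrt\eta\,|g|$, so that $b\ge c$, and split the range at the odd multiples of $\pi/2$. This gives
\[
J_1\lesssim\eta^{-1/2}e^{-c/\eta}+\sum_{l\ge1}e^{-\la l^2/(2\eta)}\lesssim\min\big(\eta/\la,\sqrt{\eta/\la}\big).
\]
In both cases \eqref{eq:1d} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:high}]
In this proof, $S$ and $S'$ denote five-element sets of indices.

\emph{Step 1: two groups of indices.} Call $j$ good if $h_j\le20h$, and let $B:=\sum_{j\text{ good}}v_jv_j^\top$. Then $\operatorname{tr}(I-B)\le d/20$. So at least $\max(5,0.9d)$ eigenvalues of $B$ are no less than $1/2$. Put
\[
\Delta(S,S'):=\big(\det(\ip{v_j}{v_l})_{j\in S,\,l\in S'}\big)^2 .
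\]
By the Cauchy--Binet formula, the sum of $\Delta(S,S')$ over sets of good indices is the fifth elementary symmetric function of the eigenvalues of $B^2$. Hence this sum is at least $cd^5$.

Fix a set $S$ of good indices with Gram determinant $\Gamma(S)>0$, and let $p_l$ be the projection of $v_l$ onto the span of $\{v_j:j\in S\}$. On that span $\sum_lp_lp_l^\top=I$. So, again by Cauchy--Binet,
\[
\sum_{S'\ni l}\Delta(S,S')=\Gamma(S)\big(1-\det(I-p_lp_l^\top)\big)\le\Gamma(S)h_l .
\]
Since $\sum_S\Gamma(S)\le d^5$, the intersecting pairs $S,S'$ contribute at most $100hd^5$. For small $h$, the disjoint pairs therefore contribute at least $cd^5$. Averaging over a random partition, we find a partition $J_1\cup J_2$ of the good indices such that
\begin{equation}\label{eq:part}
\sum_{S\subseteq J_1,\ S'\subseteq J_2}\Delta(S,S')\gtrsim d^5 .
\end{equation}

\emph{Step 2: selecting five vectors.} Let $w_j$ be finitely many nonzero vectors with $|w_j|^2\lesssim h$ and $L:=\sum|w_j|^2\gtrsim1$. Let numbers $D(S)\in[0,1]$ satisfy $\sum_SD(S)\prod_{j\in S}|w_j|^2\gtrsim L^5$. Put $\bar w_j:=\lceil\sqrt h/|w_j|\rceil w_j$, so that $|\bar w_j|^2\asymp h$. We claim that there is a probability measure $\varpi$, carried by sets with $D(S)\gtrsim1$, such that
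\begin{equation}\label{eq:select}
\sum_j\sin^2\ip{w_j}\xi\gtrsim\frac1h\sum_S\varpi(S)\sum_{j\in S}\sin^2\ip{\bar w_j}\xi\qquad\text{for all }\xi .
\end{equation}
Indeed, the weights $\prod_{j\in S}|w_j|^2$ sum to at most $L^5$. So, for a small $c$, the sets with $D(S)\ge c$ have total weight $\gtrsim L^5$. Let $\varpi$ be proportional to the weight on these sets. Then $\sum_{S\ni j}\varpi(S)\lesssim|w_j|^2$. Now \eqref{eq:select} follows from the inequality $\sin^2(ms)\le m^2\sin^2s$ for integers $m$.

Apply this first to the vectors $v_j$ with $j\in J_1$. Put $B_2:=\sum_{l\in J_2}v_lv_l^\top$ and
\[
D(S):=\det\Big(\frac{\ip{v_j}{B_2v_{j'}}}{|v_j||v_{j'}|}\Big)_{j,j'\in S}
=\frac{\sum_{S'\subseteq J_2}\Delta(S,S')}{\prod_{j\in S}h_j}.
\]
The hypotheses hold by \eqref{eq:part}, and we obtain a measure $\varpi$.

For $S$ in its support, define $E_S\colon\R^d\to\R^5$ by $E_S\xi:=(h^{-1/2}\ip{\bar v_j}\xi)_{j\in S}$. The vectors $w_l:=E_Sv_l$, $l\in J_2$, satisfy $|w_l|^2\lesssim h$. The matrix $\sum w_lw_l^\top=E_SB_2E_S^\top$ has norm $\lesssim1$ and determinant $\gtrsim1$. So the claim applies to the nonzero $w_l$'s, with $D(S')$ equal to the squared determinant of $(w_l/|w_l|)_{l\in S'}$. This gives a measure $\varpi_S$.

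For $S'$ in the support of $\varpi_S$, let $A=A(S,S')$ be the $5\times5$ matrix with rows $2\bar w_l/(\pi\sqrt h)$, $l\in S'$. Then $\|A\|+\|A^{-1}\|\lesssim1$. Let $\E_A$ denote the average with weights $\varpi(S)\varpi_S(S')$. It depends only on the $v_j$'s.

\emph{Step 3: reduction to a theta series.} For $a\in\R^d$ put
\[
F_a(t):=e^{-|a|^2/2}\E e^{\ip aW+\ii tQ/2}.
\]
Since $M(z)=\E e^{\theta|G|^2/2}F_{\sqrt\theta G}(t)$, we have $\de^{d/2}|M(z)|\le\sup_a|F_a(t)|$.

With $b_j:=\ip{v_j}a$, the number $F_a(t)$ is the integral of $e^{\ii tQ/2}$ against the product of the measures $\la_j\{\pm1\}:=\frac12e^{\pm b_j-b_j^2/2}$. By Lemma~\ref{lem:k}(iv), each $\la_j$ has mass at most $1$, and $|\hat\la_j(s)|\le e^{-c\sin^2s}$, whatever $a$ is.

Let $Y_1$ and $Y_2$ be the parts of the sum $W$ over $J_1$ and $J_2$, and fix the remaining signs. Then $e^{\ii tQ/2}=f_1(Y_1)f_2(Y_2)e^{\ii t\ip{Y_1}{Y_2}}$ with $|f_1|=|f_2|=1$. The Cauchy--Schwarz inequality in $Y_1$ gives
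\[
|F_a(t)|^2\le\int\exp\Big(-c\sum_{j\in J_1}\sin^2\ip{v_j}{t(Y_2-Y_2')}\Big),
\]
where the integral is over two copies of $\prod_{l\in J_2}\la_l$. By \eqref{eq:select} and H\"older's inequality, this is at most the $\varpi$-weighted geometric mean of
\[
\Theta_S:=\int\prod_{j\in S}\exp\Big(-\frac ch\sin^2\ip{\bar v_j}{t(Y_2-Y_2')}\Big).
\]
By Poisson summation, with suitable absolute constants,
\[
e^{-c\sin^2(s)/h}\le\sum_{m\in\Z}e^{-c'(s-\pi m)^2/h}=C\sqrt h\sum_{m\in\Z}e^{-hm^2/c'}e^{2\ii ms}.
\]
Insert this bound, integrate term by term, and use the bound on $\hat\la_l$. The result is
\[
\Theta_S\lesssim h^{5/2}\sum_{m\in\Z^5}\exp\Big(-ch|m|^2-c\sum_{l\in J_2}\sin^2\ip{w_l}{2t\sqrt h\,m}\Big).
\]
Put $\tau:=th$. By \eqref{eq:select} and H\"older's inequality again, the last sum is at most the $\varpi_S$-weighted geometric mean of
\begin{equation}\label{eq:theta}
\sum_{m,m'\in\Z^5}\exp\big(-ch|Am|^2-c|m'+\tau Am|^2/h\big).
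\end{equation}

Let $r:=h^{-1/2}$, $\Lambda_A:=\Z^5\times A\Z^5$, and
\[
a_r:=\begin{pmatrix}r&0\\0&1/r\end{pmatrix},\qquad n_\tau:=\begin{pmatrix}1&\tau\\0&1\end{pmatrix}.
\]
Then \eqref{eq:theta} is the sum of $e^{-c|p|^2}$ over $p\in a_rn_\tau\Lambda_A$. By Minkowski's second theorem, a lattice $\Lambda\subset\R^{10}$ with successive minima $\mu_1,\dots,\mu_{10}$ has $\hgt(\Lambda)\asymp\prod\max(1,1/\mu_l)$. It therefore has $O(R^{10}\hgt(\Lambda))$ points in the ball of radius $R\ge1$. So \eqref{eq:theta} is $O(\hgt(a_rn_\tau\Lambda_A))$. Raise the resulting bound on $|F_a(t)|^2$ to the power $9/20$, and then replace the geometric means by arithmetic ones:
\begin{equation}\label{eq:height}
\big(\de^{d/2}|M(z)|\big)^{9/10}\lesssim h^{9/8}\E_A\hgt(a_rn_\tau\Lambda_A)^{9/20}.
\end{equation}

\emph{Step 4: averaging.} The height changes by a bounded factor under a linear map that is bounded together with its inverse. So (D) applies to lattices of covolume $\asymp1$.

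For $0\le\sigma\le1$, write $n_\sigma=b\,o$, where $o$ is a rotation through the angle $\arctan\sigma$ and $b$ is a bounded lower triangular matrix. For $R\ge1$, the matrix $a_Rba_R^{-1}$ is bounded too. Hence (D) gives
\begin{equation}\label{eq:horo}
\int_0^1\hgt(a_Rn_\sigma\Lambda)^{9/20}\dd\sigma\lesssim R^{1/4}\hgt(\Lambda)^{9/20}.
\end{equation}

Let $1/r\le s\le1$ and $s\le\tau_0\le2s$. The lattice $\Lambda:=a_{1/s}n_{\tau_0}\Lambda_A$ consists of the vectors $((m'+\tau_0Am)/s,\,sAm)$. Each nonzero one has length $\gtrsim1$. This is clear if $|Am|\ge1/(4s)$ or if $m'=0$, and in the remaining case $|m'+\tau_0Am|\ge1/2$. So $\hgt(\Lambda)\lesssim1$.

Moreover, $a_rn_{\tau_0+s^2\sigma}\Lambda_A=a_{rs}n_\sigma\Lambda$. Cover $[s,2s]$ by $\lceil1/s\rceil$ intervals of length $s^2$, and use \eqref{eq:height} and \eqref{eq:horo}. This shows that the range $s\le\tau\le2s$ contributes $O(h^{9/8}(rs)^{1/4})=O(hs^{1/4})$ to the integral in the lemma. It remains to sum over the dyadic values $s=2^l/r\le1$.
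\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
By conjugation, it is enough to consider $t>0$. In the notation of Lemma~\ref{lem:mid},
\[
\ell^2=\frac{\de^2((1+\de)^2+t^2)}{(\de(1+\de)+t^2)^2}\le\frac{\de(1+\de)}{\de(1+\de)+t^2}\le\frac1{1+u/2},
\]
and $\ell\le3\de/t$ for $t\ge1$. Put $t_1:=\sqrt{\de/h}$, so that $1\le t_1\le h^{-1/2}$.

For $t\le t_1$ we have $hu\le1$. So $(1+Chu)^{18}\le1+C'hu\le1+u/2$ if $h_0$ is small. Lemma~\ref{lem:mid} then gives
\[
\de^{d/2}|M-M_0|\lesssim\ka u\,\big(\ell(1+Chu)\big)^{d/2}\le\ka u\,(1+u/2)^{-2d/9}.
\]
Now $\dd t/t=\dd u/(2u)$ and $u\ge t_*^2$. Also, $2d/9-1\ge d/45$ for $d\ge5$. So this range contributes $O(h(1+t_*^2/2)^{-d/45})$.

For $t\ge t_1$, Lemma~\ref{lem:mid} gives $\de^{d/2}|M|\le(Cht)^{d/2}$, while $\de^{d/2}|M_0|\le(\de/t)^{d/2}$. Thus $M$ on $[t_1,h^{-1/2}]$ and $M_0$ on $[t_1,\infty)$ together contribute $O((C\sqrt h)^{d/2})$. For small $h_0$ this is $O(h2^{-d/10})$, since $d/2-2\ge d/10$.

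Finally, choose $c_1$ so that $(Cc_1)^{1/2}\le1/2$. Then $\de^{d/2}|M|\le2^{-d}$ on $[h^{-1/2},c_1/h]$. By Lemma~\ref{lem:high}, $M$ on this range contributes $O(h2^{-d/10})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
Take $z=\ii t$ and $\om=1/(1-z)$ in \eqref{eq:rep}. Then $M/M_0=\E K(\sqrt w\,G)$, where $w:=z/(1-z)$. Here $|w|\le|t|$ and $w^2=-t^2+O(|t|^3)$. With $s_j:=\sqrt w\,\ip{v_j}G$, put
\begin{gather*}
L:=\sum_{|s_j|\le1}\ln k(s_j),\qquad L_0:=-\frac{w^2}{12}S_4(G),\qquad m:=\E L_0=-\frac{\ka w^2}4,\\
B:=\sum_j|s_j|^6,\qquad\Pi:=\exp\sum_j\min(|s_j|^4,|s_j|^2).
\end{gather*}
By Lemma~\ref{lem:k}, both $|K(\sqrt w\,G)|$ and $|e^L|$ are at most $\Pi$, and $|L-L_0|\lesssim B$. Also, $K(\sqrt w\,G)=e^L$ unless $B>1$. Taylor's formula for $e^L$ at $m$ therefore gives
\begin{equation}\label{eq:taylor}
\big|K(\sqrt w\,G)-e^m-e^m(L_0-m)\big|\lesssim\big(B+B^2+|L_0-m|^2\big)\,\Pi\,e^{|m|}.
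\end{equation}

By (A) and $|w|\le1/8$,
\[
\E\Pi^2\le\prod_j\Big(\E\exp\big(2\min(h_jt^2Z^4,Z^2/8)\big)\Big)^{h_j}\le e^{C\ka t^2}.
\]
By Minkowski's inequality, $\|B\|_4\lesssim\ka|t|^3$. By the Gaussian Poincar\'e inequality and \eqref{eq:frame},
\[
\operatorname{Var}S_4(G)\le16\sum_j\E\ip{v_j}G^6\lesssim\ka .
\]
Since $S_4$ is a polynomial of degree $4$, hypercontractivity gives $\|L_0-m\|_4^2\lesssim\ka t^4$.

Take expectations in \eqref{eq:taylor} and use the Cauchy--Schwarz inequality. This gives $|M/M_0-e^m|\lesssim\ka|t|^3e^{C\ka t^2}$. The same bound holds for $|e^m-e^{\ka t^2/4}|$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} S.~D. Adhikari and Y.-F.~S. P\'etermann. Lattice points in ellipsoids. \emph{Acta Arith.}, 59:329--338, 1991.

\bibitem{BS} N.~K. Bakirov and G.~J. Sz\'ekely. Student's $t$-test for Gaussian scale mixtures. \emph{J. Math. Sci.}, 139:6497--6505, 2006.

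\bibitem{Ball} K.~Ball. Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376, pages 251--260. Springer, 1989.

\bibitem{BD} V.~Bentkus and D.~Dzindzalieva. A tight Gaussian bound for weighted sums of Rademacher random variables. \emph{Bernoulli}, 21:1231--1237, 2015.

\bibitem{BG} V.~Bentkus and F.~G\"otze. Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. \emph{Probab. Theory Related Fields}, 109:367--416, 1997.

\bibitem{BoL} T.~Boot and J.~W. Ligtenberg. Identification- and many instrument-robust inference via invariant moment conditions. arXiv:2303.07822.

\bibitem{GM} P.~Buterus, F.~G\"otze, T.~Hille, and G.~Margulis. Distribution of values of quadratic forms at integral points. \emph{Invent. Math.}, 227:857--961, 2022. arXiv:1004.5123.

\bibitem{EE} M.~L. Eaton and B.~Efron. Hotelling's $T^2$ test under symmetry conditions. \emph{J. Amer. Statist. Assoc.}, 65:702--711, 1970.

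\bibitem{Ef} B.~Efron. Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.}, 64:1278--1302, 1969.

\bibitem{FLS} X.~Fang, S.-H. Liu, and Q.-M. Shao. Cram\'er-type moderate deviation for quadratic forms with a fast rate. \emph{Bernoulli}, 29, 2023.

\bibitem{GT} F.~G\"otze and A.~Tikhomirov. Asymptotic distribution of quadratic forms and applications. \emph{J. Theoret. Probab.}, 15:423--475, 2002.

\bibitem{GZ} F.~G\"otze and A.~Yu. Zaitsev. Explicit rates of approximation in the CLT for quadratic forms. \emph{Ann. Probab.}, 42:354--397, 2014.

\bibitem{IKKN} A.~Ivi\'c, E.~Kr\"atzel, M.~K\"uhleitner, and W.~G. Nowak. Lattice points in large regions and related arithmetic functions: recent developments in a very classic topic. arXiv:math/0410522.

\bibitem{P94} I.~Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. \emph{Ann. Statist.}, 22:357--368, 1994.

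\bibitem{P12} I.~Pinelis. An asymptotically Gaussian bound on the Rademacher tails. \emph{Electron. J. Probab.}, 17, 2012.

\bibitem{P15} I.~Pinelis. Exact bounds on the closeness between the Student and standard normal distributions. \emph{ESAIM Probab. Stat.}, 19:24--27, 2015. arXiv:1101.3328.

\bibitem{SZ} Q.-M. Shao and Z.-S. Zhang. Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. \emph{Ann. Probab.}, 47:61--108, 2019.

\bibitem{Va} J.~D. Vaaler. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.}, 12:183--216, 1985.

\end{thebibliography}

\end{document}
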